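# Finding Global Optima from One Spectral Step: The Exact Condition-Number Threshold in Nonconvex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored gradient methods for semidefinite optimization are often started from the leading eigenvectors of $-\nabla f(0)$. This choice is known to work when the objective $f$ is well-conditioned, and we determine exactly how well-conditioned it must be. Let $X^*$ be an optimum of rank $r$, and let $\kappa$ be the restricted condition number of $f$. If
$$\frac{\kappa-1}{\kappa+1}<\frac{\sigma_r(X^*)}{\sqrt2\,\|X^*\|_F},$$
then factored gradient descent and its variance-reduced version, run with small steps, converge linearly to $X^*$ from this start. The bound is sharp for every $X^*$. In rank one it reads $\kappa<3+2\sqrt2$, although spurious local minima can occur for every $\kappa>3$. This advantage is special to rank one: in every higher rank and for every $\kappa>3$, the spectral start can lie in the basin of a spurious local minimum.

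## 1 Introduction

Matrix sensing, phase retrieval and ordinal embedding all lead to problems of the form
$$\min_{X\succeq0}\ f(X)=\frac1n\sum_{i=1}^nf_i(X), \tag{1}$$
where $X$ is a symmetric $p\times p$ matrix. When the optimum has small rank $r$, the factorization of Burer and Monteiro [3] replaces (1) by
$$\min_{U\in\mathbb R^{p\times r}}\ g(U):=f(UU^T). \tag{2}$$

Problem (2) is nonconvex, so the starting point matters. Bhojanapalli, Kyrillidis and Sanghavi [2] analyzed factored gradient descent (FGD) in a small ball around an optimal factor. Zeng, Ma and Yao [1] did the same for the stochastic variance reduced gradient (SVRG) method, and listed three ways to start it:

- Scheme I runs a convex method first.
- Scheme II, taken from [2], uses a single eigendecomposition of $-\nabla f(0)$.
- Scheme III is random.

They note that Scheme II is guaranteed when the condition number $\kappa$ is small. We ask *at which condition number Scheme II actually stops working, and whether its eigendecomposition gives a better worst-case guarantee than a random start.*

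Earlier results give sufficient conditions. Put $\delta=(\kappa-1)/(\kappa+1)$, which for matrix sensing is the restricted isometry constant. The analysis in [2] needs $\kappa$ very close to one. The standard analysis for matrix sensing needs $\delta\le c/(\sqrt r\,\tau)$, where $c$ is a small constant and $\tau$ is the condition number of $X^*$ [6]. Stronger guarantees use repeated eigendecompositions [4, 5], or Gaussian measurements independent of $X^*$ [7]. Exact thresholds are known for the landscape of (2): it has no spurious local minima when $\kappa<3$, and may have them when $\kappa>3$ [8, 9, 10]. Beyond that value, the guarantees of [9, 11] assume a start that is already close to the optimum.

The main contribution of this paper is the exact threshold for Scheme II, for every rank and every spectrum of $X^*$. The objective need not be quadratic, and $\nabla f(X^*)$ need not vanish. We also find the worst-case threshold when the start is slightly perturbed at random. It is $3+2\sqrt2$ in rank one and $3$ in all higher ranks. The proof replaces the usual small ball by a large invariant region that couples the error with the largest principal angle.

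Section 2 describes the algorithms. Section 3 states the threshold, and Section 4 treats perturbed starts. Section 5 proves convergence from a key lemma, Section 6 gives the counterexamples, and Section 7 concludes. The remaining proofs are in the Supplementary Material.

**Notations:** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\sigma_i(X)$ for the $i$-th largest singular value. The column space of $X$ is $\operatorname{col}X$. For a subspace $V$, $\mathbb S_+(V)$ is the set of positive semidefinite (PSD) matrices with column space in $V$, and $E_V$ is the compression of a symmetric matrix $E$ to $V$. Gradients of $f$ are symmetric matrices.

## 2 Algorithms

Let $\Phi_i(U)=\nabla f_i(UU^T)U$ and $\Phi(U)=\nabla f(UU^T)U=\frac12\nabla g(U)$.

**A. FGD.** The iteration is $U^{t+1}=U^t-\eta\Phi(U^t)$. Its continuous version is the flow
$$\dot U=-\Phi(U). \tag{3}$$

**B. SVRG** [1, 18]. Epoch $k$ starts at $U^0=\tilde U^k$. For $t=0,\dots,m-1$ it samples an index $i_t$ and sets
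$$U^{t+1}=U^t-\eta_k\big(\Phi_{i_t}(U^t)-\Phi_{i_t}(\tilde U^k)+\Phi(\tilde U^k)\big).$$
It returns $\tilde U^{k+1}=U^m$. We write $\tilde X^k=\tilde U^k(\tilde U^k)^T$. FGD is the case $m=1$. The step is either fixed or the stabilized Barzilai–Borwein (SBB) step
$$\eta_k=\frac1m\cdot\frac{\|D_k\|_F^2}{|\langle D_k,\nabla f(\tilde X^k)-\nabla f(\tilde X^{k-1})\rangle|+\epsilon\|D_k\|_F^2},\qquad D_k=\tilde X^k-\tilde X^{k-1}.$$

**C. Spectral initialization.** Let $Y$ be a best rank-$r$ approximation of the PSD part of $-\nabla f(0)$. Choose $\tilde U^0$ so that
$$\tilde X^0=\omega Y,\qquad \omega>0. \tag{4}$$
Scheme II is the choice $\omega=1/\|\nabla f(0)-\nabla f(\mathbf e_1\mathbf e_1^T)\|_F$.

## 3 Global Linear Convergence from Scheme II

We use two assumptions.

**Assumption 1.** Each $\nabla f_i$ is locally Lipschitz. There are $0<\mu\le L$ such that, for every subspace $V$ with $\dim V\le2r$, both $f-\frac\mu2\|\cdot\|_F^2$ and $\frac L2\|\cdot\|_F^2-f$ are convex on $\mathbb S_+(V)$.

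For matrix sensing this is the restricted isometry property of order $2r$. Unlike the assumption of [1], it constrains the curvature of $f$ only, not that of each $f_i$. It does so on matrices of rank up to $2r$, rather than between pairs of rank $r$.

Assumption 1 gives $\omega\le1/\mu$ in Scheme II. If $\nabla f$ is $L$-Lipschitz, as in [1], then also $\omega\ge1/L$.

**Assumption 2.** Problem (1) has an optimum $X^*$ of rank $r$, with $1\le r<p$.

Define
$$\kappa:=\frac L\mu,\qquad\delta:=\frac{\kappa-1}{\kappa+1},\qquad\delta_*:=\frac{\sigma_r(X^*)}{\sqrt2\,\|X^*\|_F}.$$

**Theorem 1 (Convergence below the threshold).** *Let Assumptions 1 and 2 hold with $\delta<\delta_*$. Start SVRG from (4) with any $\omega\le1/\mu$, for example from Scheme II. There is an $h_0>0$, independent of $m$, such that if $0<m\eta_k\le h_0$ for all $k$, then on every sample path and for every $k$,*
$$\frac\mu2\|\tilde X^k-X^*\|_F^2\le f(\tilde X^k)-f(X^*)\le\big(f(\tilde X^0)-f(X^*)\big)\exp\Big(-c_0\,\omega L^2\sigma_r(X^*)\sum_{j<k}m\eta_j\Big).$$
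*Here $c_0>0$ is an absolute constant.*

The contraction begins with the first epoch, and $c_0$ does not deteriorate as $\delta$ approaches $\delta_*$. The step bound $h_0$ depends on the instance and is not made explicit.

**Theorem 2 (Failure above the threshold).** *Let $X^*\succeq0$ have rank $r<p$, and let $\mu,L$ satisfy $\delta>\delta_*$. There is a $\mu$-strongly convex, $L$-smooth quadratic $f=f_1=\dots=f_n$, minimized at $X^*$, such that the iterates started from (4) satisfy*
$$\|\tilde X^k-X^*\|_F\ge\sigma_r(X^*)\quad\text{for all }k.$$
*This holds for every $\omega$, every $m$ and all step sizes. When $\delta=\delta_*$, it holds for one admissible choice of $Y$.*

Thus Scheme II is guaranteed exactly when
$$\kappa<\frac{\sqrt2\,\|X^*\|_F+\sigma_r(X^*)}{\sqrt2\,\|X^*\|_F-\sigma_r(X^*)}.$$
In particular, the dependence on $r$ and $\tau$ in earlier spectral analyses cannot be removed under a curvature assumption alone. Table 1 compares the conditions.

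| Start | Condition | Sharp |
|---|---|---|
| Spectral, matrix sensing [6] | $\delta\le c/(\sqrt r\,\tau)$, $c$ small | not claimed |
| Generic, through the landscape [9, 10] | $\delta<1/2$ | yes |
| Scheme II (this paper) | $\delta<\sigma_r(X^*)/(\sqrt2\Vert X^*\Vert_F)$ | for every $X^*$ |
| Scheme II, $r=1$ (this paper) | $\delta<1/\sqrt2$ | yes, also under perturbation |

*Table 1: Conditions under which the factored problem is solved to global optimality.*

The rank-one value $1/\sqrt2$ coincides with the sharp restricted isometry constant of order $2r$ for nuclear norm minimization, due to Cai and Zhang [12].

**Corollary 1 (Convergence for different step sizes).** *In the setting of Theorem 1, convergence is linear for (a) a fixed step $\eta\le h_0/m$, and (b) the SBB step with $\epsilon\ge1/h_0$ and $\eta_0\le h_0/m$.*

Indeed, Assumption 1 gives $1/(L+\epsilon)\le m\eta_k\le1/(\mu+\epsilon)$ for the SBB step.

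## 4 On Perturbed Initializations

For $r\ge2$ we have $\delta_*\le1/2$. When $\delta_*<\delta<1/2$, the failure in Theorem 2 is caused by a saddle point, and a random perturbation of $\tilde U^0$ removes it. We now ask when failure survives perturbation.

Say that (4) *fails stably* if there are a neighborhood of $\tilde U^0$ and an $h>0$ with the following property: every run started in that neighborhood with a fixed step $\eta\le h/m$ stays bounded away from $X^*$.

**Theorem 3 (Stable failure).** *Let $X^*\succeq0$ have rank $r<p$, and suppose that either*

*(a) $r=1$ and $\kappa>3+2\sqrt2$, or*

*(b) $\|X^*\|_F^2\ge3\sigma_r^2(X^*)$ and $\kappa>3$.*

*Then there is a real-analytic, strongly convex $f$ with condition number at most $\kappa$, minimized at $X^*$, on which (4) fails stably for every $\omega$.*

Case (b) covers every $X^*$ of rank at least three, and every $X^*$ of rank two with $\tau\ge\sqrt2$.

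Say that *perturbed Scheme II succeeds* on $f$ if FGD converges to $X^*$ almost surely from a uniformly random point of a ball around $\tilde U^0$, whenever the radius and the fixed step are small enough.

**Corollary 2 (Threshold under perturbation).** *Consider all real-analytic, $\mu$-strongly convex, $L$-smooth objectives whose optimum has rank $r<p$. Put*
$$\kappa_1=3+2\sqrt2,\qquad\kappa_r=3\quad(r\ge2).$$
*Perturbed Scheme II succeeds on all of them if $\kappa<\kappa_r$, and fails on one of them if $\kappa>\kappa_r$.*

A Gaussian start can fail with positive probability for every $\kappa>3$, because spurious local minima appear [8, 9]. Measured by the worst-case condition number, the eigendecomposition therefore helps in rank one and in no other rank.

## 5 Outline of Proofs

Put $\ell=(L+\mu)/2$ and $\sigma=\sigma_r(X^*)$, and replace $f(X)$ by $f(\sigma X)/(\ell\sigma^2)$. This multiplies $\omega$ by $\ell$ and the steps by $\ell\sigma$. We may therefore assume
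$$\mu=1-\delta,\qquad L=1+\delta,\qquad\sigma_r(X^*)=1.$$
With $N:=\|X^*\|_F\ge\sqrt r$, the hypothesis of Theorem 1 becomes $\delta N<1/\sqrt2$.

By optimality, $S:=\nabla f(X^*)$ satisfies $S\succeq0$ and $SX^*=0$. Define $E=E(X)$ by
$$\nabla f(X)=S+\Delta+E,\qquad\Delta:=X-X^*.$$
On each $\mathbb S_+(V)$ in Assumption 1, the function $f-\frac12\|\cdot\|_F^2$ has curvature between $-\delta$ and $\delta$. Its gradient, compressed to $V$, is therefore $\delta$-Lipschitz. Hence
$$\|E_V\|_F\le\delta\|\Delta\|_F\qquad\text{whenever }X,X^*\in\mathbb S_+(V)\text{ and }\dim V\le2r. \tag{5}$$
Assumption 1 also gives $f(X)-f(X^*)\ge\frac\mu2\|\Delta\|_F^2$ for $X=UU^T$. So the sublevel sets of $g$ are compact, and the flow (3) exists for all time. The flow preserves rank, since $U(t)$ solves the linear equation $\dot U=-\nabla f(X(t))U$.

Let $P$ be the orthogonal projector onto $\operatorname{col}X^*$. For $X\succeq0$ of rank $r$, define the *alignment* and the *relative error*
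$$a(X):=\min_{v\in\operatorname{col}X,\ \|v\|=1}\|Pv\|^2,\qquad z(X):=\frac{\|\Delta\|_F}N.$$
Thus $a(X)$ is the squared cosine of the largest principal angle between $\operatorname{col}X$ and $\operatorname{col}X^*$.

**Lemma 1 (A key lemma).** *Let $\delta<\delta_*$ and $\omega\le1/\mu$. The flow started from (4) satisfies, for all $t\ge0$,*
$$a(X(t))\ge\tfrac38,\qquad\sigma_r(X(t))\ge\frac{\omega}{320}.$$

The full proof is in Supplementary Section A. Its main step shows that the flow cannot leave the region
$$\mathcal K:=\big\{X\succeq0\text{ of rank }r:\ 2a(X)>\max\{1,z(X)\}\big\}.$$
For $r\ge2$ the start lies in $\mathcal K$. For $r=1$ Scheme II can overshoot $\mathcal K$, and a planar argument covers that case.

The next two lemmas are proved in Supplementary Section B.

**Lemma 2 (Gradient dominance).** *Let $\delta<1/\sqrt2$. If $X=UU^T$ has rank $r$ and $a(X)\ge5/14$, then*
$$\sigma_r(X)\big(f(X)-f(X^*)\big)\le C\|\Phi(U)\|_F^2,\qquad C=15000.$$

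**Lemma 3 (Epochs follow the flow).** *Let $\Omega$ be a sublevel set of $g$. There is an $h_1>0$ such that the following hold on every sample path whenever $\tilde U^0\in\Omega$ and all $h_k:=m\eta_k$ satisfy $h_k\le h\le h_1$.*

*(a) $\|\tilde U^{k+1}-\tilde U^k\|_F\le2h_k\|\Phi(\tilde U^k)\|_F$ and $g(\tilde U^{k+1})\le g(\tilde U^k)-h_k\|\Phi(\tilde U^k)\|_F^2$.*

*(b) Let $U(t)$ be a flow line in $\Omega$, let $T>0$, and put $t_k=\sum_{j<k}h_j$. For $t_k\le T$,*
$$\|\tilde U^k-U(t_k)\|_F\le C_T\big(h+\|\tilde U^0-U(0)\|_F\big).$$
*Neither $h_1$ nor $C_T$ depends on $m$.*

**Proof of Theorem 1.** Along the flow, $\dot g=-2\|\Phi\|_F^2$. Lemmas 1 and 2 then give $g(U(t))\to f(X^*)$. Choose $T$ such that $U(T)$ lies in
$$\mathcal L:=\{U:\ g(U)-f(X^*)<\mu/8\}.$$
On $\mathcal L$ we have $\|\Delta\|_F<1/2$, so $\sigma_r(X)>1/2$. If $Q$ projects onto $\operatorname{col}X$, we also have
$$1-a(X)=\|(I-Q)P\|_2^2\le\|(I-Q)X^*\|_2^2\le\|\Delta\|_F^2<\tfrac14.$$
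Hence the open set $\mathcal G=\{U:\ a>5/14,\ \sigma_r(X)>\omega/400\}$ contains $\mathcal L$. By Lemma 1 it also contains the compact arc $U([0,T+1])$.

By Lemma 3(b), for small $h_0\le1$ the iterates with $t_k\le T+1$ lie in $\mathcal G$, and those with $t_k\in[T,T+1]$ lie in $\mathcal L$. By Lemma 3(a), all later iterates remain in $\mathcal L$. Lemmas 2 and 3(a) now give, for every $k$,
$$f(\tilde X^{k+1})-f(X^*)\le\Big(1-\frac{\omega h_k}{400C}\Big)\big(f(\tilde X^k)-f(X^*)\big).$$
Undoing the normalization and using $\ell\ge L/2$ proves the theorem. The same argument applies to every start close enough to $\tilde U^0$. $\square$

## 6 Counterexamples

The matrix $Y$ transforms covariantly under orthogonal changes of basis, and $\omega$ is arbitrary in this section. So we may take $X^*=\operatorname{Diag}(x^*)$, where
$$x^*=(\sigma_1,\dots,\sigma_{r-1},1,0,\dots,0).$$
In the spirit of the example in [8], we use objectives that are stiff off the diagonal:
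$$f(X)=F(\operatorname{diag}X)+\frac L2\sum_{i\ne j}X_{ij}^2,\qquad f_1=\dots=f_n=f. \tag{6}$$
If $F$ is $\mu$-strongly convex and $L$-smooth, so is $f$. At a diagonal matrix, $\nabla f$ is diagonal.

### 6.1 Proof of Theorem 2

Let $R$ be the Householder reflection with $Rx^*=N(\mathbf e_{r+1}-\mathbf e_r)/\sqrt2$, and let
$$F(x)=\tfrac12(x-x^*)^T(I+\delta R)(x-x^*). \tag{7}$$
Its Hessian has eigenvalues $1\pm\delta$. With $\beta=\delta N/\sqrt2$,
$$-\nabla F(0)=(\sigma_1,\dots,\sigma_{r-1},\,1-\beta,\,\beta,\,0,\dots,0).$$
If $\delta>\delta_*$, then $\beta>1/2$, so $Y$ is diagonal with support
$$\mathcal I=\{1,\dots,r-1,r+1\}.$$
If $\delta=\delta_*$, this $Y$ is one of the admissible choices. By induction, every iterate is a diagonal matrix times $\tilde U^0$. Its $r$-th row is zero, so $\tilde X^k_{rr}=0$ while $X^*_{rr}=1$. $\square$

### 6.2 Proof of Theorem 3

We first give a criterion for stable failure. Suppose that $Y$ is diagonal with support $\mathcal I$, and that some $\bar x\ge0$ with support $\mathcal I$ satisfies
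$$\partial_iF(\bar x)=0\quad(i\in\mathcal I),\qquad\partial_jF(\bar x)>-L\min_{i\in\mathcal I}\bar x_i\quad(j\notin\mathcal I). \tag{8}$$

The flow from $\omega Y$ stays diagonal with support $\mathcal I$, and $\dot x_i=-2x_i\partial_iF(x)$. Therefore
$$\frac d{dt}\sum_{i\in\mathcal I}(x_i-\bar x_i\log x_i)=-2\langle x-\bar x,\nabla F(x)\rangle\le-2\mu\|x-\bar x\|^2,$$
and the flow converges to $\bar X=\operatorname{Diag}(\bar x)$.

A PSD matrix of rank $r$ near $\bar X$ has blocks $A$, $B$ and $B^TA^{-1}B$ with respect to $\mathcal I$ and its complement. Let $\bar A$ be the first block of $\bar X$. By (8) and strong convexity, there is a $b\in[0,L\lambda_{\min}(\bar A))$ such that
$$f(X)-f(\bar X)\ge\frac\mu2\|A-\bar A\|_F^2+\Big(L-\frac b{\lambda_{\min}(A)}\Big)\|B\|_F^2.$$
So $\bar X\ne X^*$ is a strict local minimizer among PSD matrices of rank at most $r$.

For small $\varepsilon>0$, the minimum $f_\varepsilon$ of $f$ over such matrices with $\varepsilon/2\le\|X-\bar X\|_F\le\varepsilon$ exceeds $f(\bar X)$. By Lemma 3(b), runs with nearby starts and small steps follow the flow until $\|X-\bar X\|_F<\varepsilon/2$ and $f<f_\varepsilon$. By Lemma 3(a), they can neither enter this shell afterwards nor jump over it. Hence (8) implies stable failure.

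**(a)** Use (7) with $r=1$, so that $\beta=\delta/\sqrt2>1/2$. The Hessian of $F$ is block diagonal, with leading block
$$\begin{pmatrix}1-\beta&\beta\\\beta&1+\beta\end{pmatrix}.$$
At $\bar x=\frac\beta{1+\beta}\mathbf e_2$, the only nonzero partial derivative is
$$\partial_1F(\bar x)=-\frac{1-2\beta^2}{1+\beta}=-\frac{\mu L}{1+\beta}.$$
So (8) reduces to $\beta>\mu$. This holds because $\mu=1-\delta<1/2$.

**(b)** We use the following interpolation theorem [15]. Finitely many points $x_i$, gradients $g_i$ and values $\psi_i$ are attained by a function $\psi$ on $\mathbb R^p$ with $\frac12$-Lipschitz gradient if and only if, for all pairs $i,j$,
$$\Big|\psi_i-\psi_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\Big|\le\tfrac18\|x_i-x_j\|^2-\tfrac12\|g_i-g_j\|^2. \tag{9}$$
Put $\bar x=x^*-\mathbf e_r+\frac12\mathbf e_{r+1}$, and prescribe these data.

| Point | Gradient | Value |
|---|---|---|
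| $x^*$ | $0$ | $0$ |
| $\bar x$ | $\frac14\mathbf e_r-\frac12\mathbf e_{r+1}$ | $-\frac14$ |
| $0$ | $\frac12\mathbf e_r-\frac58\mathbf e_{r+1}$ | $-\frac{13}{64}$ |

For the pairs $(x^*,\bar x)$, $(x^*,0)$ and $(\bar x,0)$, condition (9) reads
$$0\le0,\qquad\frac6{128}\le\frac7{128}+\frac{N^2-3}8,\qquad\frac{30}{128}\le\frac{31}{128}+\frac{N^2-3}8.$$
All three hold, since $N^2\ge3$.

The function $F(x)=\frac12\|x-x^*\|^2+\psi(x)$ is $\frac12$-strongly convex and $\frac32$-smooth, and it is minimized at $x^*$. Moreover,
$$-\nabla F(0)=\big(\sigma_1,\dots,\sigma_{r-1},\tfrac12,\tfrac58,0,\dots,0\big),\qquad\nabla F(\bar x)=-\tfrac34\mathbf e_r.$$
Dropping the normalization of $\mu+L$, take $\mu=1/2$ and $L=\kappa/2>3/2$ in (6). Then $Y$ has support $\mathcal I$, and (8) holds because $L/2>3/4$.

To make $F$ analytic, convolve it with a narrow Gaussian, and subtract a linear function to restore $\nabla F(x^*)=0$. This preserves the curvature bounds and changes $\nabla F$ by a uniformly small amount. The minimizer of $F$ on the coordinate subspace indexed by $\mathcal I$ stays close to $\bar x$, and all strict inequalities persist. $\square$

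## 7 Conclusion

A single spectral step followed by FGD or SVRG with small steps is guaranteed to find the optimum exactly when $\delta<\sigma_r(X^*)/(\sqrt2\|X^*\|_F)$. In rank one, this nearly doubles the condition number that landscape analysis allows. In higher rank, the unperturbed spectral start can fail well before spurious minima appear, and the perturbed one has the same worst-case threshold as a random start.

These results concern the exact rank $r=\operatorname{rank}X^*$ and the range $m\eta_k\le h_0$. We have not treated the underparameterized case of [1], and we claim no improvement in gradient complexity.

## Supplementary Material: Proofs

### A. Proof of Lemma 1

Throughout this section $\delta N<1/\sqrt2$. Unless stated otherwise, $V=\operatorname{col}X+\operatorname{col}X^*$, so that (5) gives $\|E_V\|_F\le\delta Nz\le z/\sqrt2$.

Let $v$ attain the minimum defining $a=a(X)$, and put $s=\sqrt{a(1-a)}$. First-order optimality shows that $(P-aI)v$ is orthogonal to $\operatorname{col}X$. This vector lies in $V$ and has norm $s$. Since $PS=0$ and $X^*\succeq P$,
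$$v^T(P-aI)(X^*-S)v=(1-a)\,v^TX^*v+a\,v^TSv\ge s^2. \tag{10}$$

The first lemma is a variant of the Davis–Kahan $\sin2\theta$ argument [13]. It shows that a perturbation which rotates the eigenvectors has little left with which to change the eigenvalues.

**Lemma 4 (The starting point).** *The matrix $Y$ satisfies $\sigma_r(Y)>1-1/\sqrt2$ and $a:=a(Y)>1/2$. Moreover,*
$$\|Y\|_F^2\le\langle Y,X^*\rangle+\gamma\|Y\|_F\qquad\text{for some }0\le\gamma<\frac{2a-1}{\sqrt2}. \tag{11}$$

**Proof.** Let $E=E(0)$, $M=-\nabla f(0)=X^*-S-E$ and $V=\operatorname{col}Y+\operatorname{col}X^*$. By (5), $\|E_V\|_F<1/\sqrt2$. Every unit vector $y\in\operatorname{col}X^*$ has $y^TMy>1-1/\sqrt2$. The min-max principle gives the bound on $\sigma_r(Y)$, and $\operatorname{col}Y$ is a top-$r$ eigenspace of $M$.

Suppose $a<1$. Write $v=\sqrt a\,y+\sqrt{1-a}\,y'$, with unit vectors $y\in\operatorname{col}X^*$ and $y'\perp\operatorname{col}X^*$. If $a=0$, choose $y\perp\operatorname{col}Y$, which is possible because the two spaces have equal dimension. In either case
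$$w=\sqrt{1-a}\,y-\sqrt a\,y'$$
is a unit vector of $V$ orthogonal to $\operatorname{col}Y$. Hence $w^TMv=0$ and $v^TMv\ge w^TMw$. Now
$$(2a-1)(v^TMv-w^TMw)=y^TMy-y'^TMy'\ge1-\sqrt2\,\|E_V\|_F>0,$$
so $a>1/2$. Also $sw=(P-aI)v$, so (10) and $w^TMv=0$ give $w^TEv\ge s$.

Put $\gamma=\|E_{\operatorname{col}Y}\|_F$. Then
$$\gamma^2\le\|E_V\|_F^2-2s^2<\tfrac12(2a-1)^2,$$
and this bound also holds when $a=1$. Finally, $\|Y\|_F^2=\langle Y,M\rangle$ and $\langle Y,S\rangle\ge0$ give (11). $\square$

**Lemma 5 (A large error decreases).** *At any time when $1<z\le2a$, the flow satisfies $\dot z\le-(z^2-1)/2$.*

**Proof.** Put $D=\|\Delta\|_F^2-N^2=N^2(z^2-1)$. We have $\langle\Delta U,SU\rangle=\operatorname{tr}(X^2S)\ge0$, and the columns of $U$ and $\Delta U$ lie in $V$. Therefore
$$\dot D=-4\langle\Delta U,(S+\Delta+E)U\rangle\le-2\big(\|\Delta U\|_F^2-\|E_VU\|_F^2\big). \tag{12}$$

Let $x_1\ge\dots\ge x_r>0$ be the nonzero eigenvalues of $X$, with orthonormal eigenvectors $u_i$. Define
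$$a_i=u_i^TX^*u_i,\qquad\nu_i=\|X^*u_i\|^2,\qquad b_i=\|\Delta u_i\|^2-z(x_i-2a_i).$$
Then $a_i\ge a\ge z/2$. Also $\nu_i\ge\max\{a_i,a_i^2\}$, because the nonzero eigenvalues of $X^*$ are at least one. Since $D=\sum_ix_i(x_i-2a_i)$,
$$\|\Delta U\|_F^2=zD+\sum_ix_ib_i. \tag{13}$$

We need two lower bounds on $b_i$. The first is
$$b_i=(x_i-z)(x_i-2a_i)+\nu_i\ge\nu_i-(a_i-z/2)^2\ge z/2.$$
For the last step, use $\nu_i\ge a_i$ when $a_i-z/2\le1$, and $\nu_i\ge a_i^2$ otherwise. The second follows from $\|\Delta u_i\|\ge|x_i-a_i|$:
$$b_i\ge(x_i-a_i)^2-2z(x_i-a_i)+zx_i\ge z(x_i-z).$$

If $x_1\ge3z/2$, the second bound gives $b_1\ge z^2/2$. Otherwise we use the first. In both cases
$$x_1\Big(\frac{z^2}2-b_1\Big)\le\frac34z^2(z-1)\le\frac z2(z^2-1)\le\frac z2D,$$
where we used $z\le2$ and $N\ge1$. Since $\|E_VU\|_F^2\le x_1z^2/2$, equations (12) and (13) give $\dot D\le-zD$. This is the claim. $\square$

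The next lemma tracks the principal angle together with the smallest signal eigenvalue, a device familiar from analyses of small initialization [14].

**Lemma 6 (The invariant region).** *If $X(0)\in\mathcal K$, then for all $t\ge0$ we have $X(t)\in\mathcal K$ and*
$$\sigma_r(X(t))\ge e^{-\sqrt3}\min\big\{\tfrac12\sigma_r(X(0)),\tfrac1{16}\big\}.$$

**Proof.** Suppose $t_0>0$ is the first time at which $2a=\max\{1,z\}$. Let $v=U(t_0)c$ attain $a(X(t_0))$, and put
$$\phi(t)=\frac{\|PU(t)c\|^2}{\|U(t)c\|^2}.$$
Then $\phi(t)\ge a(X(t))$, with equality at $t_0$. By (10), at $t_0$,
$$\dot\phi=2v^T(P-aI)(X^*-S-E)v\ge2s^2-\sqrt2\,s\|E_V\|_F.$$
Here we used $|w^TEv|\le\|E_V\|_F/\sqrt2$ for orthonormal $v,w\in V$.

*Case $z\le1$.* Then $a=s=1/2$ and $\|E_V\|_F<1/\sqrt2$, so $\dot\phi(t_0)>0$. This is impossible, since $\phi>1/2$ before $t_0$ and $\phi(t_0)=1/2$.

*Case $z>1$.* Then $z=2a$ and $4s^2=z(2-z)$. Using $2s\le(1+4s^2)/2$, we get
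$$2\dot\phi\ge4s^2-2sz\ge-\tfrac12z(z-1)(3-z).$$
With Lemma 5 this gives $2\dot\phi-\dot z\ge(z-1)^3/2>0$. This is impossible too, since $2\phi-z$ is positive before $t_0$ and zero at $t_0$.

Thus $\mathcal K$ is invariant. Since $z(0)<2$, Lemma 5 also gives $z(t)\le1+e^{-t}$.

Let $\alpha(t)$ be the smallest eigenvalue of the compression of $X(t)$ to $\operatorname{col}X^*$, with unit eigenvector $y$. Then
$$\tfrac12\sigma_r(X)\le\alpha\le\sigma_r(X).$$
Write $Xy=\alpha(y+y')$ with $y'\perp\operatorname{col}X^*$. Since $y+y'\in\operatorname{col}X$ and $a>1/2$, we have $\|y'\|\le1$. The function $\alpha$ is locally Lipschitz, and wherever it is differentiable,
$$\dot\alpha=-2\alpha\,y^T\nabla f(X)(y+y')\ge2\alpha\Big(1-2\alpha-\sqrt{\tfrac32}\,\|E_V\|_F\Big)\ge2\alpha\Big(1-2\alpha-\tfrac{\sqrt3}2z\Big).$$
While $\alpha\le1/16$, this yields $\dot\alpha\ge-\sqrt3\,e^{-t}\alpha$. Integrating gives $\alpha(t)\ge e^{-\sqrt3}\min\{\alpha(0),1/16\}$. $\square$

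In rank one, write $X=\rho vv^T$ with $\|v\|=1$, and put $d=\rho-a$. Then $N=1$ and
$$z^2=\rho^2-2\rho a+1=d^2+1-a^2.$$

**Lemma 7 (Overshoot in rank one).** *Let $r=1$, and define*
$$\mathcal W=\{a>\tfrac38,\ 0<d<8a-\tfrac{11}4\},\qquad\mathcal B=\{z^2\le\tfrac{55}{64}\}.$$
*A flow line started in $\mathcal W$ stays in $\mathcal W\cup\mathcal B$. On this set, $a\ge3/8$ and $\rho>0.07$.*

**Proof.** The last statement follows from $1-a^2\le z^2$ and $\rho\ge1-z$ on $\mathcal B$, and from $\rho>a$ on $\mathcal W$.

Put $\zeta=v^TSv\ge0$ and $\varepsilon_1=v^TEv$. Put $\varepsilon_2=v^T(P-aI)Ev/s$, with $\varepsilon_2=0$ if $s=0$. Then $\varepsilon_1^2+2\varepsilon_2^2\le z^2/2$, and the flow satisfies
$$\dot\rho=-2\rho(d+\varepsilon_1+\zeta),\qquad\dot a=2(s^2-s\varepsilon_2+a\zeta).$$

*The set $\mathcal B$ is invariant.* These equations give
$$\tfrac d{dt}z^2=-4\rho\,(d^2+s^2+\rho\zeta+d\varepsilon_1-s\varepsilon_2).$$
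On the boundary of $\mathcal B$ we have $a\ge3/8$, so $0<z^2\le d^2+\frac{11}3s^2$. By Cauchy–Schwarz,
$$(d\varepsilon_1-s\varepsilon_2)^2\le\tfrac12\big(d^2+\tfrac{11}3s^2\big)\big(d^2+\tfrac12s^2\big)<(d^2+s^2)^2.$$
The last inequality holds because the difference is $(6d^4-d^2s^2+s^4)/12>0$. So $z$ strictly decreases on that boundary.

It remains to check the three sides of $\mathcal W$.

*The side $d=0$* lies in $\mathcal B$.

*The side $a=3/8$* has $0\le d\le1/4$, so $z^2\le59/64<4s^2$. Hence $|\varepsilon_2|\le z/2<s$ and $\dot a>0$. This side cannot be reached from inside $\mathcal W$.

*The side $9a-\rho=11/4$.* Here Cauchy–Schwarz gives
$$\tfrac12\tfrac d{dt}(9a-\rho)\ge9s^2+\rho d-z\sqrt{\tfrac12\rho^2+\tfrac{81}4s^2}.$$
With $\xi=8a-3\ge0$, direct substitution gives
$$64(9s^2+\rho d)=145+76\xi+63\xi^2,\qquad64z^2=59+26\xi+63\xi^2,$$
$$256\big(\tfrac12\rho^2+\tfrac{81}4s^2\big)=1265+342\xi+81\xi^2.$$
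The derivative is therefore positive, because
$$\begin{aligned}&4(145+76\xi+63\xi^2)^2-(59+26\xi+63\xi^2)(1265+342\xi+81\xi^2)\\&\qquad=9465+35092\xi+2818\xi^2+14652\xi^3+10773\xi^4>0.\end{aligned}$$
This side cannot be reached from inside either. $\square$

**Proof of Lemma 1.** Let $a=a(Y)>1/2$ and $\gamma$ be as in Lemma 4. Note that $\omega\le1/(1-\delta)<2+\sqrt2$.

*Case $r\ge2$.* Here $N\ge\sqrt2$ and $\delta<1/2$, so $\omega<2$. Inequality (11) gives $\|Y\|_F\le N+\gamma$, and then
$$\|\omega Y-X^*\|_F^2-N^2\le2\omega\big(\|Y\|_F^2-\langle Y,X^*\rangle\big)\le4\gamma(N+\gamma).$$
Hence $z\le1+2\gamma/N<2a$, and $\omega Y\in\mathcal K$.

*Case $r=1$.* If $d\le0$ at the start, then $z^2=1+\rho(\rho-2a)<1$, and again $\omega Y\in\mathcal K$. If $d>0$, then (11) gives
$$\rho\le\omega(a+\gamma)<(4+3\sqrt2)a-(1+\sqrt2)<9a-\tfrac{11}4,$$
where the last step uses $a>1/2$. So the start lies in $\mathcal W$, and Lemma 7 gives the conclusion.

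Whenever the start lies in $\mathcal K$, apply Lemma 6. Since $\frac12\sigma_r(\omega Y)>\omega/8$ and $1/16>\omega/56$, it yields $a(X(t))>1/2$ and
$$\sigma_r(X(t))\ge e^{-\sqrt3}\,\omega/56\ge\omega/320.\qquad\square$$

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The argument is related to the local gradient dominance bounds of [11]. Let $Q$ project onto $\operatorname{col}X$, let $Q_\perp=I-Q$, and let $G=\nabla f(X)$. Put
$$Z=Q_\perp X^*Q_\perp\succeq0,\qquad T=\Delta+Z,\qquad\Gamma=\|G-Q_\perp GQ_\perp\|_F.$$
Both $T$ and $Z$ are supported on $V=\operatorname{col}X+\operatorname{col}X^*$. Also $Q_\perp TQ_\perp=0$, so $\|\Delta\|_F^2=\|T\|_F^2+\|Z\|_F^2$.

Since $a\ge5/14$, every $y\in\operatorname{col}X^*$ satisfies $\|Q_\perp y\|^2\le\frac95\|Qy\|^2$. Applying this to the columns of $X^*Q_\perp$ gives
$$\|Z\|_F^2\le\tfrac95\|QX^*Q_\perp\|_F^2\le\tfrac9{10}\|T\|_F^2.$$
Next, $\langle S,T\rangle=\langle S,X+Z\rangle\ge0$. By (5),
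$$\Gamma\|T\|_F\ge\langle G,T\rangle\ge\|T\|_F^2-\delta\|\Delta\|_F\|T\|_F.$$
Hence $\Gamma\ge(1/\sqrt{1.9}-1/\sqrt2)\|\Delta\|_F\ge\|\Delta\|_F/60$.

Convexity on $\mathbb S_+(V)$ and $\langle S,Z\rangle\ge0$ now give
$$f(X)-f(X^*)\le\langle G,T\rangle-\langle G,Z\rangle\le\Gamma\|\Delta\|_F+2\|\Delta\|_F^2\le7260\,\Gamma^2.$$
Finally, $\Gamma^2\le2\|GQ\|_F^2\le2\|GU\|_F^2/\sigma_r(X)$. $\square$

**Proof of Lemma 3.** Let all $\Phi_i$ be $K$-Lipschitz on a ball containing the unit neighborhood of $\Omega$. Choose $h_1$ with $8Kh_1\le1$ and $2h_1\max_\Omega\|\Phi\|_F\le1$.

Suppose $\tilde U^k\in\Omega$, and write $\Phi=\Phi(\tilde U^k)$. Induction on $t$ gives $\|U^t-\tilde U^k\|_F\le2h_k\|\Phi\|_F$ throughout the epoch. Hence
$$\|\tilde U^{k+1}-\tilde U^k+h_k\Phi\|_F\le2Kh_k^2\|\Phi\|_F. \tag{14}$$
Since $\nabla g$ is $2K$-Lipschitz on the ball,
$$g(\tilde U^{k+1})\le g(\tilde U^k)-(2h_k-8Kh_k^2)\|\Phi\|_F^2.$$
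This proves (a) and keeps the iterates in $\Omega$. By (14), each epoch is an Euler step for (3) up to an error $O(h_k^2)$. The discrete Grönwall inequality gives (b). $\square$

### C. Proof of Corollary 2

Failure above $\kappa_r$ follows from Theorem 3. Success for $r=1$ follows from the last sentence of the proof of Theorem 1.

For $r\ge2$ and $\kappa<3$, success is a known consequence of three results.

1. If $f$ is twice differentiable, $L$-smooth and $\mu$-strongly convex with $L/\mu<3$, and $r=\operatorname{rank}X^*$, then every second-order critical point of $g$ is a global minimizer [10].
2. Bounded gradient descent iterates with a small fixed step on a real-analytic function converge to a critical point [17].
3. For a $C^1$ self-map of an open set with everywhere nonsingular Jacobian, the points whose orbits converge to an unstable fixed point form a null set [16].

For a small step, the FGD map sends an open sublevel set containing the ball of starting points into itself, by Lemma 3(a). Its Jacobian is nonsingular there. So almost every run converges to a second-order critical point, which is a factor of $X^*$. $\square$
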